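# Accelerated gradient methods under arbitrary schedules of bias and variance: near-minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth convex function using $N$ inexact gradients, the $k$-th of which has bias at most $\delta_k$ and variance at most $\sigma_k^2$. The two sequences are arbitrary and known in advance. We give an explicit quantity $\Psi(\delta,\sigma)$ and prove that the best dimension-free expected error of a randomized method lies between $c\,\Psi(\delta,\sigma)$ and $C\,\Psi(\delta,\sigma\ln^2(N+2))$, with absolute constants. Bias enters through the $3/2$ powers of the lengths of runs of inaccurate gradients, so the order of the errors matters. Noise acts as if an adversary could delete a limited set of gradients. The logarithm can be dropped if the biases are nonincreasing, or if $\sigma_k\le\delta_k$ for all $k$, but not in general. The upper bound comes from a Lyapunov analysis of a version of Nesterov's method that re-evaluates randomly chosen past gradients. We also obtain corresponding upper and lower bounds in the strongly convex case.

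## 1. Introduction

In [LO19], Laborde and Oberman analyzed Nesterov's method under two kinds of gradient error within one Lyapunov framework. For deterministic errors $e_k$, the rate $O(1/k^2)$ survives if $\sum_k k|e_k|<\infty$. Conditions of this type also appear in [SRB11, ACPR18]. For mean zero errors of fixed variance, a decreasing time step gives convergence in expectation. Their aim was a common treatment of the deterministic and stochastic cases.

Such results are sufficient conditions for a given algorithm. They leave open what the errors themselves permit. A computation may mix biased surrogates, mini-batches of varying size and occasional accurate gradients. We ask for the best rate of any method when both bias and variance vary arbitrarily from call to call.

Theorem 2.3 answers this for randomized methods that know the error bounds in advance, in the dimension-free setting. The answer is sharp up to absolute constants and a factor $\ln^2(N+2)$ on the noise levels. Theorem 6.2 treats strongly convex functions. Figure 1 gives examples.

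**Outline of approach.** An error need not stay in the iterates forever. When a more accurate call becomes available, our method spends it on a randomly chosen past point. This replaces the old errors by a smaller error and a mean zero term. Until then, the old errors are offset by a *concave* quadratic term in the Lyapunov function. The price of the wait is the $3/2$ power in the rate.

Noisy calls are pooled to imitate accurate ones. A minimax argument shows that either enough pools exist, or deleting a small amount of information makes the problem hard.

The lower bound requires a hard function tailored to the schedule. This is delicate because unbiased noise must reveal information at unpredictable times. We replace each hidden coordinate by a convex *gate*, which can be lowered only after half of its many coordinates have been revealed. The opening times of the gates are then predictable.

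| Schedule | Order of $\Psi$ | Logarithm in upper bound |
|---|---|---|
| $\delta_k=k^{-\alpha}$, $\sigma_k=k^{-\beta}$, with $\alpha,\beta\ge0$ | $N^{-\min(2,\,\alpha,\,\beta+1/2)}$ | no |
| two oracles, unbiased calls last | $\min(1,\rho_1,\rho_2)$ | no |
| two oracles, unbiased calls evenly spaced | $\min(1,\rho_1,\rho_2,\rho_3)$ | yes |

**Figure 1.** Rates for $L=R=1$. In the last two rows, $m\le N/2$ calls are unbiased with variance $\sigma'^2$, where $m$ divides $N$. The other calls have bias $\delta$ and variance $\sigma^2$. The three rates are
$$\rho_1=\frac1{m^2}+\frac{\sigma'}{\sqrt m},\qquad \rho_2=\frac1{N^2}+\delta+\frac{\sigma}{\sqrt N},\qquad \rho_3=\frac1{N^2}+\frac{\delta+\sigma'}{\sqrt m}+\frac{\sigma}{\sqrt N}.$$

**Remark 1.1** (the order of the errors). Take $m=\sqrt N$, $\delta=\sigma'=N^{-7/4}$ and $\sigma=N^{-3/2}$. With evenly spaced unbiased calls the error is $O(N^{-2}\ln^2N)$, although $\sum_k k\delta_k$ has order $N^{1/4}$. If the same unbiased calls come last, no method beats order $N^{-7/4}$.

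**Remark 1.2** (what remains open). We do not determine the rate up to constants for every schedule. The worst ratio of the minimax error to $\Psi$ is at most of order $\ln^2N$. For infinitely many $N$ it is at least of order $\sqrt{\ln N/\ln\ln N}$. We also do not know the optimal rates for deterministic methods.

### 1.1. Other related work

Acceleration with deterministic errors is studied in [dA08, SRB11, DGN14], with unbiased noise in [Lan12], and with both in [DG16, CDO18]. In those bounds the deterministic errors add up through weighted sums. Van Dessel and Glineur [VG23] optimize such sums when accuracy has a price.

The closest upper bounds use multilevel Monte Carlo [Gil08] to reduce bias, as in [HWCH24] and in the work of Paing and Jacot [PJ26]. There the method chooses the accuracy of each call from a fixed hierarchy. The lower bound of [PJ26] is the cost of one accurate gradient. Gupta and Li [GL26] study switching between oracles of different fidelity. We are not aware of earlier minimax bounds for arbitrary sequences of biases and variances.

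Our corrections borrow the control variate idea of [Gil08, JZ13], and our model function is an estimate sequence [Nes04]. The lower bound builds on chains of affine functions [NY83], Moreau smoothing [GN15], random rotations [WS16], and oracles that reveal a coordinate with small probability [ACD+23, WBSS21].

### 1.2. Notations and organization

The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. It has a minimizer $x^*$, and $f^*=f(x^*)$. Norms are Euclidean, and $|S|$ also denotes cardinality. The letters $c,C$ denote positive absolute constants.

Section 2 states the convex result. Section 3 contains the method and its Lyapunov analysis, and Section 4 extends it to stochastic gradients. Section 5 proves the lower bounds. Section 6 treats the strongly convex case.

## 2. Error schedules and minimax rates

**Definition 2.1.** A *schedule* is a pair $\delta,\sigma\in[0,\infty)^N$. At call $k$, a method chooses $q_k$ from the earlier replies and fresh random numbers. It receives $g_k=\nabla f(q_k)+e_k$. Let $\mathcal G_k$ be the history up to and including the choice of $q_k$. The oracle is *admissible* if
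$$\big|\mathbb E[e_k\mid\mathcal G_k]\big|\le\delta_k,\qquad \mathbb E\Big[\big|e_k-\mathbb E[e_k\mid\mathcal G_k]\big|^2\,\Big|\,\mathcal G_k\Big]\le\sigma_k^2 .$$
The method knows $x_0,L,R,\delta,\sigma$, and returns $\hat x$ after $N$ calls. Set
$$\mathcal R(\delta,\sigma)=\sup_d\ \inf_{\text{methods}}\ \sup_{f,\ \text{oracle}}\mathbb E[f(\hat x)-f^*],$$
where $f$ has a minimizer with $|x_0-x^*|\le R$ and the oracle is admissible.

**Definition 2.2.** Let $s=(s_1,\dots,s_n)$ be a nonnegative sequence. A *run above $u$* is a maximal interval of indices on which $s_k>u$. Define
$$\mathcal D(s)=\int_0^\infty\sum_{B\text{ run above }u}\Big(\frac{|B|}{n}\Big)^{3/2}du,\qquad
\Psi_0(s)=\min_{S}\Big[\frac{LR^2}{(|S|+1)^2}+R\,\mathcal D(s_S)\Big].$$
Here $s_S$ ranges over subsequences, and $\mathcal D=0$ for the empty one. The *precision* of a set $T$ of calls is $P(T)=\sum_{k\in T}\sigma_k^{-2}\in[0,\infty]$. Finally,
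$$\Psi(\delta,\sigma)=\max_{T\subseteq\{1,\dots,N\}}\ \min\Big\{\frac{R}{\sqrt{P(T)}},\ \Psi_0(\delta_{T^c})\Big\}.$$

With exponent $1$ in place of $3/2$, $\mathcal D(s)$ would be the mean of $s$. The function $\mathcal D$ is homogeneous, and it is nondecreasing in each entry because $x^{3/2}$ is superadditive. We also have
$$\frac{LR^2}{(N+1)^2}\le\Psi_0(\delta)\le\Psi(\delta,\sigma)\le LR^2,\qquad \Psi(\delta,\ell\sigma)\le\ell\,\Psi(\delta,\sigma)\quad(\ell\ge1).$$

**Theorem 2.3.**

1. *For every schedule,*
$$c\,\Psi(\delta,\sigma)\le\mathcal R(\delta,\sigma)\le C\,\Psi\big(\delta,\sigma\ln^2(N+2)\big).$$
*The lower bound holds even if the method also receives exact function values.*
2. *If $\sigma_k\le\delta_k$ for all $k$, or if $\delta$ is nonincreasing, then $\mathcal R(\delta,\sigma)\le C\,\Psi(\delta,\sigma)$.*
3. *For infinitely many $N$, there are $L$, $R$ and a schedule with $\mathcal R\ge c\sqrt{\ln N/\ln\ln N}\;\Psi$.*

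**Remark 2.4** (computation of Figure 1). Suppose $n$ calls have bias at most $\delta$ and variance at most $\sigma^2$. Either $T$ contains half of them or it does not, so $\Psi\le C(n^{-2}+\delta+\sigma/\sqrt n)$. This gives $\rho_1$, $\rho_2$ and the upper bound in the first row.

For $\rho_3$, it suffices to consider sets $T$ containing fewer than $m/8$ unbiased calls and fewer than $N/8$ others. Keep the undeleted calls of those periods whose unbiased call is undeleted. At least $3N/4$ calls remain, in runs of length at most $N/m$, so $\mathcal D\le2\delta/\sqrt m$.

The lower bounds follow by taking $T$ to be empty, everything, or all calls of one kind.

## 3. Perturbed gradients: Lyapunov analysis

In this section there are $n\ge1$ calls, and we assume only that $\mathbb E[|e_k|^2\mid\mathcal G_k]\le t_k^2$.

**Proposition 3.1.** *For each $R>0$ there is a method such that, for every starting point,*
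$$\mathbb E[f(x_n)-f^*]\le512\Big(\frac{LR^2}{n^2}+16R\,\mathcal D(t)\Big)\Big(1+\frac{|x_0-x^*|^2}{R^2}\Big).$$

### 3.1. Levels and blocks

An index is a *descent* of a sequence if its entry is smaller than the preceding one. For each even $k<n$ with $t_{k-1}>t_k>t_{k+1}$, raise $t_k$ to $t_{k-1}$. Afterwards at least $n/2$ indices are not descents. Each run gains at most one index and no runs merge, so $\mathcal D$ grows by at most a factor $2^{3/2}$.

Next round each entry up to the nearest *level* $\tau4^j$, $j\ge0$, where $\tau=LR/n^2$. Call the result $s_k$. Rounding creates no descents.

A *block of level $s$* is a maximal interval on which $s_k\ge s$. Blocks of different levels count as distinct. Write $s_B$ for the level of $B$, and $B(k)$ for the block of level $s_k$ containing $k$. Set
$$H=\sum_Bs_B|B|^{3/2},\qquad \hat L=\frac{H\sqrt n}{R},\qquad\lambda_B=\frac{s_B|B|^{1/2}n^{3/2}}{R}.$$
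Blocks of level $s>\tau$ are the runs of the raised sequence above $s/4$. Comparing their contribution with the integral over $[s/16,s/4]$ gives $H\le n^{3/2}(\tau+\frac{16}3\,2^{3/2}\mathcal D(t))$. Also $H\ge\tau n^{3/2}$. Hence
$$L\le\hat L\le L+16n^2\mathcal D(t)/R,\qquad \sum_k\sum_{B\ni k}\lambda_B=n\hat L.\tag{1}$$

Call $k$ a *step* if it is not a descent and $\sum_{B\ni k}\lambda_B\le4\hat L$. By (1), there are at least $n/4$ steps.

### 3.2. The method

Start with $v_0=x_0$ and $A_0=0$. Each call receives a *mass* $w_k\ge0$ and a vector $p_k$. The quantities $x_k$ and $A_k$ change only at steps.

*Steps.* At the $j$-th step, set $w_k=j$, $A_k=A_{k-1}+w_k$, and
$$q_k=\frac{A_{k-1}x_{k-1}+w_kv_{k-1}}{A_k},\qquad x_k=q_k-\frac{g_k}{\hat L},\qquad p_k=w_kg_k .$$

*Audits.* At a descent $k$, let $C_k=\{i: B(i)\text{ ends at }k-1\}$. If $C_k$ has positive mass, draw $\rho\in C_k$ with probabilities
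$$\pi_i=\frac12\,\frac{w_i}{\sum_{j\in C_k}w_j}+\frac12\,\frac{w_is_i}{\sum_{j\in C_k}w_js_j}.$$
Then set
$$q_k=q_\rho,\qquad w_k=w_\rho/\pi_\rho,\qquad p_k=w_k(g_k-g_\rho).$$

*Other calls* are idle, with $w_k=0$ and $p_k=0$.

After each call, let $v_k$ minimize
$$\Phi_k(x)=6\hat L|x-x_0|^2+\sum_{i\le k}\langle p_i,x-v_{i-1}\rangle-\sum_{B\ni k}\Pi_{B,k}(x).$$
Here $\Pi_{B,k}(x)$ is the average of $\frac{\lambda_B}2|x-v_{i-1}|^2$ over the calls $i\le k$ with $B(i)=B$, weighted by $w_i$. It is zero if these calls have no mass.

By induction, a block containing a call of positive mass contains a step. The blocks containing $k$ are nested, so those that contain a step satisfy
$$\sum\lambda_B\le4\hat L.\tag{2}$$
Thus $\Phi_k$ is an $8\hat L$-strongly convex quadratic. Write $\Phi_k^*=\Phi_k(v_k)$ and $w_B=\sum_{B(i)=B}w_i$.

The masses depend only on the method's random numbers. Those drawn after call $i$ are independent of $e_i$. Consequently $\mathbb E|e_i|^2\le s_i^2$ also holds conditionally on all of these random numbers.

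### 3.3. Dissipation of the Lyapunov function

Call $i\le k$ *pending at time $k$* if $k\in B(i)$.

**Definition 3.2.** Let $\tilde E_k=E_k+I_k$, where
$$E_k=A_k(f(x_k)-f^*)+\Phi_k(x^*)-\Phi_k^*,$$
$$I_k=\sum_{B\ni k}\Pi_{B,k}(x^*)-\sum_{i\text{ pending}}w_i\langle e_i,x^*-v_{i-1}\rangle .$$

Then $\tilde E_0=6\hat L|x_0-x^*|^2$, and idle calls leave $\tilde E_k$ unchanged. Put $z_B=s_B^2\,\mathbb E[w_B^2]/\lambda_B$.

**Lemma 3.3.** *At a step, $\tilde E_k-\tilde E_{k-1}\le A_k|e_k|^2/\hat L$. At an audit,*
$$\mathbb E[\tilde E_k-\tilde E_{k-1}]\le8\sum_{B\text{ ends at }k-1}z_B.$$
*Moreover, $\mathbb E I_n\ge-\frac12\sum_{B\ni n}z_B$.*

*Proof.* Write $v=v_{k-1}$. Adding call $k$ increases $\Pi_{B(k)}$ by at most $\frac12\lambda_{B(k)}|x-v|^2$. By (2),
$$\Phi_k(x)\ge\Phi_{k-1}^*+2\hat L|x-v|^2+\langle p_k,x-v\rangle+\sum_{B\text{ ends at }k-1}\Pi_{B,k-1}(x).\tag{3}$$

*Steps.* No block ends at $k-1$. Since $w_k^2\le2A_k$, (3) gives
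$$\Phi_k^*\ge\Phi_{k-1}^*-\frac{A_k}{2\hat L}\big(|\nabla f(q_k)|^2+|e_k|^2\big).$$
Smoothness gives $f(x_k)\le f(q_k)-(|\nabla f(q_k)|^2-|e_k|^2)/(2\hat L)$. Convexity gives
$$A_k(f(q_k)-f^*)\le A_{k-1}(f(x_{k-1})-f^*)+w_k\langle\nabla f(q_k),v-x^*\rangle.\tag{4}$$
The remaining terms of $\tilde E_k$ change by $\langle p_k-w_ke_k,x^*-v\rangle$, which cancels the last term of (4). Adding these estimates proves the first claim.

*Audits.* Let $Z_B=\frac{w_B}{\lambda_B}\sum_{B(i)=B}w_i|e_i|^2$, so that $\mathbb EZ_B\le z_B$. At the last index of $B$, Young's inequality gives, for all $x$,
$$\sum_{B(i)=B}w_i|e_i|\,|x-v_{i-1}|\le\Pi_B(x)+\tfrac12Z_B.\tag{5}$$
Taking $x=x^*$ proves the bound on $I_n$.

Below, sums over $B$ run over the blocks ending at $k-1$. Set $b=\sum_{i\in C_k}w_i|e_i|$. By Cauchy–Schwarz and (2), $b^2\le4\hat L\sum_BZ_B$. Insert (5) into (3), use the triangle inequality, and minimize over $|x-v|$. This yields
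$$\Phi_k^*\ge\Phi_{k-1}^*+\sum_{i\in C_k}w_i|e_i|\,|v-v_{i-1}|-\frac{|p_k|^2}{4\hat L}-\frac32\sum_BZ_B.\tag{6}$$
Since $p_k=w_k(e_k-e_\rho)$, the remaining terms of $\tilde E_k$ change by
$$\Big\langle\sum_{i\in C_k}w_ie_i-w_ke_\rho,\ x^*-v\Big\rangle+\sum_{i\in C_k}w_i\langle e_i,v-v_{i-1}\rangle .$$
The first term has mean zero over the choice of $\rho$. The second is absorbed by the first sum in (6).

Finally, $s_k\le s_\rho/4$ and $w_ks_\rho\le2\sum_Bs_Bw_B$. Using (2) again,
$$\mathbb E|p_k|^2\le\frac{25}4\,\mathbb E\Big(\sum_Bs_Bw_B\Big)^2\le25\hat L\sum_Bz_B .$$
The claim follows because $\frac{25}4+\frac32\le8$. □

**Lemma 3.4.** *We have $\sum_Bz_B\le\frac32\hat LR^2$.*

*Proof.* Let $W_B\ge w_B$ be the total mass of the calls in $B$ that are pending at its last index. For a descent $k$, let $B_k$ be the block of level $4s_k$ ending at $k-1$. Then $C_k$ has mass $W_{B_k}$, and $k\in B$ implies $B_k\subset B$. Therefore
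$$W_B=\sum_{\text{steps }k\in B}w_k+\sum_{\text{descents }k\in B}(w_k-W_{B_k}).$$
The first sum is deterministic and at most $n|B|$. The second consists of martingale differences, and $0\le w_k\le2W_{B_k}$. Hence
$$\mathbb EW_B^2\le n^2|B|^2+\sum_{\text{descents }k\in B}\mathbb EW_{B_k}^2.$$
Let $Q=\sum_Bs_B|B|^{-1/2}\,\mathbb EW_B^2$. The blocks $B_k$ are distinct, and $\sum_{B\ni k}s_B\le s_{B_k}/3$. Thus $Q\le n^2H+Q/3$. It follows that $\sum_Bz_B\le Rn^{-3/2}Q\le\frac32\hat LR^2$. □

*Proof of Proposition 3.1.* We have $s_k\le Rn^{-3/2}\sum_{B\ni k}\lambda_B$. By (1) and the definition of a step, $\sum_{\text{steps}}s_k^2\le4\hat L^2R^2/n^2$. Since $A_k\le n^2$, the two lemmas give
$$A_n\,\mathbb E[f(x_n)-f^*]\le6\hat L|x_0-x^*|^2+16\hat LR^2 .$$
Conclude using $A_n\ge n^2/32$ and (1). □

## 4. Stochastic gradients: convex case

### 4.1. Pooling noisy calls

An interval of calls is a *pool of level $u$* if its calls with $\delta_k\le u$ have precision at least $u^{-2}$. Make all those calls at one point and average with weights proportional to $\sigma_k^{-2}$. If one of them is noiseless, use it alone. The result has bias at most $u$ and mean square error at most $4u^2$.

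Fix an integer $n\ge1$ and $\gamma>0$. Let $J$ be the least integer with $G:=2^{J-1}\gamma\ge90\gamma\sqrt n$. The levels are now $u=\gamma,2\gamma,\dots,G$.

For each level, cut the calls from left to right into *windows*. A window ends, and is *complete*, as soon as its calls with $\delta_k\le u$ have precision at least $4J/u^2$. Let $W^\circ$ be $W$ without its last call if $W$ is complete, and $W$ otherwise. If $k$ lies in the window $W$ of level $u$, set $W_u^+(k)=\{t\in W^\circ:t\ge k\}$.

**Lemma 4.1.** *At least one of the following holds.*

(A) *There are more than $n$ disjoint pools whose levels, in time order, form a sequence $s$ with $\mathcal D(s)\le91\gamma$.*

(B) *There is a measure $\nu$ on the calls, of mass at most $1$, such that fewer than $12n$ calls violate*
$$\sum_uu\sqrt{\nu(W_u^+(k))}\ge\gamma.$$

*Proof.* Let $M=12n$. If $N<M$, then (B) is trivial. Otherwise consider
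$$\sum_ka_k\sum_uu\sqrt{\nu(W_u^+(k))},$$
where $a$ and $\nu$ are probability vectors and $a_k\le1/M$. This is linear in $a$ and concave in $\nu$. If (B) fails, the minimax theorem provides an $a$ for which it is below $\gamma$ for every $\nu$. Take $\nu=a$ and compare the sum over each $W^\circ$ with $\int\sqrt x\,dx$. We obtain
$$\sum_uu\sum_Wa(W^\circ)^{3/2}\le\tfrac32\gamma.\tag{7}$$

Cut the calls greedily into $4n$ consecutive cells, each of $a$-mass at least $2/M$. This is possible because each greedy cell has mass below $3/M$. An interval *covers* a boundary between cells if it contains the calls on both sides.

Each complete window of level $u$ contains either a one-call pool or $2J$ disjoint pools of that level. The latter are found by greedy splitting. We can therefore choose in it a pool covering at most a fraction $1/(2J)$ of the boundaries inside the window. Over all $J$ levels, fewer than $2n$ boundaries are covered.

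Merge cells across the covered boundaries. More than $2n$ intervals remain, and each chosen pool lies in one of them. Let $s_i$ be the least level of a chosen pool in the $i$-th interval, or $\infty$ if there is none.

Let $B$ be a run of $s$ above a level $u$. Its intervals contain no complete window of level $u$, so they contain at most one window end. Hence $2|B|/M\le x+y+1/M$, where $x,y$ are the masses of their intersections with two sets $W^\circ$. This gives $|B|^{3/2}\le\sqrt2M^{3/2}(x^{3/2}+y^{3/2})$. By superadditivity and (7),
$$\sum_uu\sum_{B\text{ run above }u}|B|^{3/2}\le90\gamma n^{3/2}.$$
The term $u=G$ shows that at most $n$ entries are infinite. Removing them merges no runs. For the remaining sequence, heights below $\gamma$ contribute $\gamma$ to $\mathcal D$, and the other heights contribute at most $90\gamma$. □

For a sequence $s$, let $B_u^+(k)$ be the part at or after $k$ of the run above $u$ containing $k$. It is empty if $s_k\le u$. Define the *potential*
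$$V_\nu(k)=\int_0^\infty\sqrt{\nu(B_u^+(k))}\,du.$$

**Lemma 4.2.** *Suppose $\nu$ has mass at most $1$, and $V_\nu(k)\ge\gamma'$ for all but at most $M\ge1$ indices. Then*
$$\Psi_0(s)\ge\min\{LR^2/(4M)^2,\ R\gamma'/6\}.$$

*Proof.* It suffices to show that $\mathcal D(s_S)\ge\gamma'/6$ when $m=|S|\ge4M$. Pass to the subsequence, moving the mass of each removed index to the preceding retained one, if there is one. No retained potential decreases. So we may assume that $S$ is the whole sequence.

Let $h=m^{3/2}\mathcal D(s)$. Let $U_k$ be the integral over $u$ of $|B|^{1/2}$, where $B$ is the run above $u$ containing $k$, if any. Then $\sum_kU_k=h$, so the set $S'=\{k:U_k\le2h/m\}$ has at least $m/2$ elements.

Sum only over runs meeting $S'$. By Cauchy–Schwarz,
$$\frac m4\gamma'\le\int\sum_B|B|\sqrt{\nu(B)}\,du\le h^{1/2}\Big(\int\sum_B|B|^{1/2}\nu(B)\,du\Big)^{1/2}\le h\sqrt{2/m}.$$
For the last inequality, note that the runs meeting $S'$ and containing a given index are nested. They therefore all contain a common element of $S'$. □

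### 4.2. Convergence in expectation

**Proposition 4.3.** *Suppose $\Psi(\delta,\ell\sigma)\le\epsilon$, where $\ell\ge\frac14\ln^2(LR^2/\epsilon)$. Then there is a method such that, for every starting point,*
$$\mathbb E[f(\hat x)-f^*]\le C\epsilon\,(1+|x_0-x^*|^2/R^2).$$

*Proof.* Let $X=LR^2/\epsilon$. If $X<49^2$, return $x_0$. Otherwise apply Lemma 4.1 with $n=\lfloor\sqrt X/49\rfloor$ and $\gamma=25\epsilon/R$. Then $J\le2+\log_2(90\sqrt n)\le1.1\ln X$.

In case (A), apply Proposition 3.1 to the pools, with $t=2s$. It remains to exclude (B).

Call a window of level $u$ *heavy* if $u\sqrt{\nu(W^\circ)}\ge\gamma/(2J)$. Each level has at most $4J^2u^2/\gamma^2$ heavy windows. Let $T$ consist of the calls $k\in W^\circ$ with $\delta_k\le u$, over all heavy windows of all levels. Then $P(T)\le16J^4/\gamma^2$, so
$$\frac{R\ell}{\sqrt{P(T)}}\ge\frac{25\,\ell\,\epsilon}{4J^2}>\epsilon.$$

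Delete $T$, moving the mass of $\nu$ as in Lemma 4.2. For a heavy window of level $u$, all retained calls of $W^\circ$ have bias bounds above $u$. Windows that are not heavy contribute at most $\gamma/2$ to the sum in (B). Integrating over $(u/2,u]$ for each heavy level shows that all but fewer than $12n$ retained calls have potential at least $\gamma/4$. Lemma 4.2 gives
$$\Psi_0(\delta_{T^c})\ge\min\{LR^2/(48n)^2,\ R\gamma/24\}>\epsilon .$$
Thus $\Psi(\delta,\ell\sigma)>\epsilon$, a contradiction. □

Take $\ell=\ln^2(N+2)$ and $\epsilon=\Psi(\delta,\ell\sigma)$. Since $1\le LR^2/\epsilon\le(N+1)^2$, this proves the upper bound in Theorem 2.3(1).

*Proof of Theorem 2.3(2).* If $\sigma_k\le\delta_k$ for all $k$, apply Proposition 3.1 with $t=\sqrt2\,\delta$ to the subsequence attaining $\Psi_0(\delta)$. If that subsequence is empty, return $x_0$.

Now suppose $\delta$ is nonincreasing. Put $\epsilon=\Psi$ and $n=\lfloor\frac13\sqrt{LR^2/\epsilon}\rfloor$. If $n=0$, return $x_0$. The calls with $\delta_k\le u:=3\epsilon/R$ form a final segment. Split it greedily into batches of precision at least $R^2/(n\epsilon^2)$.

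Suppose fewer than $n$ batches are completed. Let $T$ be the segment without the last call of each completed batch. Then $P(T)<R^2/\epsilon^2$. A subsequence of $T^c$ of length at least $2n$ has half of its entries in one run above $u$, so $\mathcal D\ge2^{-3/2}u>\epsilon/R$. A shorter subsequence has $LR^2/(|S|+1)^2>\epsilon$. This contradicts $\Psi=\epsilon$.

We therefore have $n$ estimates with bias at most $u$ and mean square error at most $s^2$, where $s=6\epsilon\sqrt n/R$. Use them as the steps of Section 3.2 with $\hat L=L$. This time let $v_k$ be the projection of $v_{k-1}-w_kg_k/(4L)$ onto the ball $|v-x_0|\le R$.

By (4) and smoothness, $A_k(f(x_k)-f^*)+2L|v_k-x^*|^2$ increases by at most
$$w_k\langle e_k,x^*-v_{k-1}\rangle+A_k|e_k|^2/L.$$
Hence $\mathbb E[f(x_n)-f^*]\le4LR^2/n^2+2Ru+ns^2/L\le C\epsilon$. □

## 5. Lower bounds

We construct strongly convex hard functions, which also serve in the convex case. Fix $\mu>0$ and translate so that $x_0=0$.

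### 5.1. From schedules to chains

**Definition 5.1.** A *chain of radius $r$* for an interval of calls consists of:

- a finite set of *gates* $t$;
- nonnegative vectors $c_1,\dots,c_m$ and a nonnegative unit vector $z$, indexed by the gates;
- for each call $l$, an index $i(l)$ and probabilities $\pi_{lt}$, which all equal $1$ at the last call.

These must satisfy three conditions.

(C1) For all $i$, $\langle c_i,z\rangle\ge8\mu r$ and $8m|c_i|^2\le L\mu r^2$.

(C2) If $c_{i(l),t}>0$, then $\sum_{l'<l}\pi_{l't}\le1/4$.

(C3) For all $i\le i(l)$,
$$\sum_{t:\,\pi_{lt}=0}c_{it}^2\le\delta_l^2,\qquad\sum_{t:\,\pi_{lt}>0}(\pi_{lt}^{-1}-1)\,c_{it}^2\le\sigma_l^2 .$$

Condition (C1) implies $\mu\le L/2$.

**Lemma 5.2.** *There is an absolute constant $C_0$ with the following property. Suppose an interval of calls, possibly empty, has $\Psi\ge C_0\mu r^2$, where $\Psi$ is computed with radius $r$. Then this interval, extended by one arbitrary call, has a chain of radius $r$.*

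*Proof.* Let $\epsilon=\Psi\le Lr^2$. Choose $T$ with $P(T)\le r^2/\epsilon^2$ and $\Psi_0(\delta_{T^c})\ge\epsilon$. Renumber the retained calls $1,\dots,N'$, and let $N'+1$ be the additional call. *Epoch $k$* consists of retained call $k$ and the deleted calls immediately preceding it.

Apply Lemma 4.1 to $\delta_{T^c}$ with zero noise, taking
$$n=\lceil\sqrt{2Lr^2/\epsilon}\,\rceil,\qquad\gamma=\epsilon/(200r).$$
Case (A) would give $\Psi_0(\delta_{T^c})<\epsilon$, so (B) holds. With zero noise, $W_u^+(k)=B_u^+(k)$. Thus
$$\int_0^G\sqrt{\nu(B_u^+(k))}\,du\ge\gamma/2$$
for all but fewer than $12n$ indices. Call the indices where this fails, together with $N'+1$, *exceptional*.

*Profiles.* For $k\le N'$, let $u_k$ be the largest $u\le G$ for which the same integral over $[0,u]$ is at most $\gamma/2$. The indices $t$ with $\nu_t>0$ will be gates. Define
$$M_{kt}=\sqrt{\nu_t}\int_0^{u_k}\frac{\mathbf 1\{t\in B_u^+(k)\}}{\sqrt{\nu(B_u^+(k))}}\,du,$$
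with $0/0=0$, and put $M_{N'+1}=0$. By the triangle inequality, $|M_k|\le\min(\delta_k,G)$. Also $\langle M_k,\sqrt\nu\rangle\le\gamma/2$, with equality if $k$ is not exceptional. Moreover,
$$M_{jt}\le M_{kt}\qquad(j\le k\le t).\tag{8}$$
Indeed, if $u<u_j$ and $t\in B_u^+(j)$, then $t\in B_{u'}^+(k)\subset B_{u'}^+(j)$ for all $u'\le u$. So $u\le u_k$, and the integrand for $k$ is at least that for $j$.

For each exceptional $k$, add a gate $k-\frac12$ with $\nu_{k-1/2}=1/(12n)$. Let $Y_k$ be $M_k$, with the additional entry $\gamma\sqrt{3n}$ at this gate when $k$ is exceptional. Now $\nu$ has mass at most $2$, and $\langle Y_k,\sqrt\nu\rangle\le\gamma$.

*The vectors $c_i$.* Start at $k=1$.

- If $k$ is exceptional, take the vector with the single entry $\gamma\sqrt{3n}$ at gate $k-\frac12$. Assign it to epoch $k$, and continue at $k+1$.
- Otherwise, let $k'$ be the first index for which the integer gates in $[k,k']$ have mass greater than $\gamma^2/(16G^2)$. It exists because $k$ is not exceptional. Take the restriction of $M_k$ to $t\ge k'$. Assign it to epochs $k,\dots,k'$, and continue at $k'+1$.

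The restriction reduces $\langle M_k,\sqrt\nu\rangle$ by at most $\gamma/4$. Thus
$$|c_i|\le G,\qquad\langle c_i,\sqrt\nu\rangle\ge\gamma/4,\qquad m\le16G^2/\gamma^2+12n.$$
Since $G\le180\gamma\sqrt n$ and $n^2\gamma\le Lr$, we have $mG^2\le C_1Lr\gamma$ for an absolute constant $C_1$.

Let $i(l)$ be the index assigned to the epoch $k$ of call $l$. Then $c_{i(l)}$ is supported on $t>k-1$. By (8), $c_{it}\le Y_{kt}$ whenever $i\le i(l)$ and $t>k-1$.

*The probabilities.* Let $P_k$ be the precision of the deleted calls in epoch $k$. Set
$$\nu'_t=\nu_t+4\gamma\sqrt{\nu_t}\sum_kP_kY_{kt}.$$
This measure has mass at most $2+4\gamma^2P(T)\le3$. Replace $c_{it}$ by $c_{it}\sqrt{\nu_t/\nu'_t}$, and let $z$ be the normalization of $\sqrt{\nu'}$. Then $\langle c_i,z\rangle\ge\gamma/7$.

For retained call $k$, including $k=N'+1$, put $\pi_{kt}=\mathbf 1\{t<k\}$. For a deleted call $l$ of epoch $k$, put $\pi_{lt}=1$ if $t\le k-1$, and
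$$\pi_{lt}=\frac{\gamma\,Y_{kt}\sqrt{\nu_t}}{\sigma_l^2\,\nu_t'}\qquad\text{if }t>k-1 .$$
For each gate, these last probabilities sum to at most $1/4$, which proves (C2).

At a retained call, (C3) follows from (8) and $|M_k|\le\delta_k$. At a deleted call, the first sum in (C3) vanishes. The second is at most $\sigma_l^2\langle Y_k,\sqrt\nu\rangle/\gamma\le\sigma_l^2$.

Finally, multiply all $c_i$ by $\theta=56\mu r/\gamma\le11200/C_0$. Then $\langle c_i,z\rangle\ge8\mu r$ and $8m|c_i|^2\le448\,C_1\theta L\mu r^2$. For $C_0$ large enough, (C1) holds and $\theta\le1$, so (C3) is preserved. □

### 5.2. From chains to functions

**Proposition 5.3.** *Suppose the calls are covered by consecutive intervals numbered $0,\dots,K$, and interval $j$ has a chain of radius $r_j=2^{-j}R$. In sufficiently high dimension, for every method there are an $L$-smooth, $\mu$-strongly convex $f$ with $|x^*|\le R$ and an admissible oracle such that*
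$$\mathbb E|\hat x-x^*|^2\ge4^{-K}R^2/128 .$$
*This remains true if exact function values are provided.*

*Proof.* We choose parameters $h,\xi,\Gamma,\zeta,d$, in that order.

*The function.* Give each gate of each chain $2h$ coordinates, and add one extra coordinate. Call the resulting space $\mathbb R^D$. Let $\phi_t(y)$ be $h^{-1/2}$ times the sum of the $h$ largest coordinates of gate $t$. This function is convex. Its subgradients are nonnegative and have norm at most $1$.

For $j\le K$, let $b_j$ have entries $\frac12r_jz_t/\sqrt{2h}$ on each gate $t$ of chain $j$, and zero elsewhere. Let $b_{K+1}$ be $r_{K+1}/2$ times the extra basis vector. The $b_j$ are orthogonal, and $|b_j|=r_j/2$. If chain $j$ has $m_j$ vectors, put $\eta_j=\mu r_j^2/(m_j+1)$. Define
$$\Lambda_j(y)=\mu\sum_{j'<j}\big(\langle b_{j'},y\rangle-r_{j'}^2\big),\qquad F_{ji}(y)=\Lambda_j(y)+\sum_tc_{it}\phi_t(y)-i\eta_j,$$
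where $c_i$ belongs to chain $j$. The *links* are the $F_{ji}$ in lexicographic order, followed by $\Lambda_{K+2}$. All their subgradients are nonnegative.

Let $U$ be a $d\times D$ matrix with orthonormal columns $u_a$, and write $y=U^\top x$. Let $F(x)$ be the maximum of the links, the *walls* $\Gamma(y_a-\xi)$ for $1\le a\le D$, and the *cone* $2\Gamma(|x|-3R)$. With $L'=L/2$, set
$$f(x)=\min_p\Big\{F(p)+\frac{L'}2|x-p|^2\Big\}+\frac\mu2|x|^2 .$$
This function is $L$-smooth and $\mu$-strongly convex.

Choose $\xi\le R$ so small that, whenever all $y_a\le2\xi$, every link after $F_{ji}$ is at most
$$\Lambda_j(y)-(i+1)\eta_j+\eta_j/8.\tag{9}$$
This is possible because the links have nonnegative slopes. Choose $\Gamma$ larger than their Lipschitz constants, and so that their absolute values are below $\Gamma\xi/2$ on $|y|\le6R$.

If a link or wall is active at $p$, then $|p|\le6R$. An active link forces all coordinates of $U^\top p$ to be at most $2\xi$. An active wall forces its own coordinate to be at least $\xi/2$.

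*The minimizer.* Let $x^*=-U\sum_jb_j$, so $|x^*|\le R$. Consider $p^*=(1+\mu/L')x^*$. At this point, (C1) gives
$$F_{ji}-\Lambda_j\le-2\sqrt2\,\mu r_j^2,\qquad\Lambda_{K+2}-\Lambda_j\ge-2\mu r_j^2.$$
The walls and cone are inactive, so the last link is active. Its gradient is $-\mu x^*=L'(x^*-p^*)$. Hence $p^*$ is the proximal point of $x^*$, and $\nabla f(x^*)=0$.

*The gradients.* Let $p$ be the proximal point of a query $q$. Then
$$L'(q-p)=U\omega+\beta p,$$
where $\beta\ge0$ comes from the cone. The vector $\omega\ge0$ is a combination of subgradients of active links and walls, with nonnegative weights of sum at most $1$. Consequently
$$\nabla f(q)=\alpha q+U\bar\omega,\qquad\alpha=\mu+\frac{L'\beta}{L'+\beta},\qquad\bar\omega=\frac{L'\omega}{L'+\beta}.$$
The value $f(q)$ depends only on $|q|$ and $U^\top q$. We fix a measurable choice of $\beta,\omega$ depending only on the same data.

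Initially all coordinates are *unknown*. At call $l$ of interval $j$, reveal each unknown coordinate of gate $t$ of chain $j$ independently with probability $\pi_{lt}$. All coordinates of a chain are known after its last call. The extra coordinate is never revealed.

Call $l$ is *good* if, just before its reply:

(a) $|\langle u_a,q_l\rangle|\le\zeta|q_l|$ for every unknown $a$;

(b) each gate in the support of $c_{i(l)}$ has at least $h$ unknown coordinates.

For small enough $\zeta$, we claim that at a good call no wall of an unknown coordinate and no link after $F_{j,i(l)}$ is active at $p$.

We may assume that some link or wall is active. Then $|q|\le6R+2\Gamma/L'$, and
$$y=U^\top p=\frac{L'U^\top q-\omega}{L'+\beta}.$$
For unknown $a$, this gives $y_a\le\zeta|q|<\xi/2$, so the wall of $a$ is inactive.

Let $G_j=\max_i|c_i|$ in chain $j$. On the coordinates of that chain, the subgradient of any link has norm at most $G_j$. The restriction of $\omega$ to its unknown coordinates therefore has norm at most $G_j$. Using (b), bound each $\phi_t(y)$ below by means of $h$ unknown coordinates. We obtain
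$$\sum_tc_{i(l),t}\,\phi_t(y)\ge-G_j\sqrt D\,\zeta|q|-G_j^2/L'\ge-\eta_j/8-\eta_j/2,$$
where the last step uses (C1) and small $\zeta$. An active later link would satisfy (9), and so would be smaller than $F_{j,i(l)}$. This proves the claim.

*The oracle.* At a good call, reply with
$$\alpha q_l+\sum_{a\text{ already known}}\bar\omega_au_a+\sum_{a\text{ revealed now}}\frac{\bar\omega_a}{\pi_{l,t(a)}}u_a,\tag{10}$$
where $t(a)$ is the gate of $a$. At any other call, reply with the exact gradient.

By the claim, on unknown coordinates $\bar\omega$ is a combination of subgradients of the functions $\sum_tc_{it}\phi_t$, $i\le i(l)$, with nonnegative weights of sum at most $1$. Each such subgradient has norm at most $c_{it}$ on gate $t$. By convexity of norms, (C3) bounds the bias by $\delta_l$ and the variance by $\sigma_l^2$. The oracle is thus admissible for every $U$.

*Random rotation.* Draw $U$ uniformly, and consider the auxiliary run that always uses (10). It agrees with the real run as long as its calls are good.

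By (C2) and Hoeffding's inequality, a given gate violates (b) at a given call with probability at most $e^{-h/4}$. Choose $h$ so that (b) holds throughout with probability at least $3/4$.

For (a), fix $a$. Condition on the other columns, on the revelation times, and on the method's random numbers. Then $u_a$ is uniform on the unit sphere of a space of dimension $d'=d-D+1$. Until it is revealed, the replies and function values depend on it only through the numbers $\langle u_a,q_l\rangle$.

Given these numbers, the component of $u_a$ orthogonal to the earlier projected queries is rotationally invariant. Each query therefore increases the expected squared norm of its projection onto their span by at most $1/(d'-N)$. Treating the output as query $N+1$, we obtain
$$\mathbb P\big(|\langle u_a,q_l\rangle|>\zeta|q_l|\big)\le\frac{N+1}{(d'-N)\zeta^2}$$
for as long as $a$ is unknown. For large $d$, with probability at least $1/2$, all calls are good and $\hat x$ satisfies (a) for the extra coordinate.

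That coordinate of $x^*$ equals $-r_K/4$. Take $\zeta\le r_K/(16R)$. If $|\hat x|\le2R$, then $|\hat x-x^*|\ge r_K/8$. If $|\hat x|>2R$, the same bound is immediate. Averaging over $U$ gives a fixed $U$ with the required bound. □

*Proof of the lower bound in Theorem 2.3(1).* Put $\mu=\Psi/(C_0R^2)$. Append a fictitious call, and apply Lemma 5.2 and Proposition 5.3 with $K=0$. Strong convexity gives
$$\mathbb E[f(\hat x)-f^*]\ge\mu R^2/256=\Psi/(256\,C_0).$$
□

## 6. Strongly convex case

Assume that $f$ is $\mu$-strongly convex, with $\mu$ known, and put $\kappa=L/\mu$. Define $\mathcal R_\mu$ as in Definition 2.1 for this class, with loss $|\hat x-x^*|^2$.

**Definition 6.1.** Let $r_j=2^{-j}R$. An interval of calls, possibly empty, is *$(\alpha,\ell,j)$-sufficient* if its schedule satisfies $\Psi(\delta,\ell\sigma)\le\alpha\mu r_j^2$, where $\Psi$ is computed with radius $r_j$. Let $K(\alpha,\ell)\in\{0,1,\dots,\infty\}$ be the largest number of successive disjoint intervals such that interval $j=0,1,\dots$ is $(\alpha,\ell,j)$-sufficient.

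**Theorem 6.2.** *There are absolute constants $0<\alpha_1<1<\alpha_2$ such that, for every schedule and with $\ell=\ln^2(\kappa/\alpha_1)$,*
$$\frac{R^2}{128}\,4^{-K(\alpha_2,1)}\le\mathcal R_\mu\le R^2\,4^{-K(\alpha_1,\ell)} .$$

Restarting the convex method is thus optimal, up to the constant defining sufficiency and the logarithmic factor on the noise.

*Proof.* For the upper bound, run the method of Proposition 4.3 on interval $j$, with radius $r_j$ and $\epsilon=\alpha_1\mu r_j^2$. Start it at the previous output. If that output has mean square distance at most $r_j^2$ from $x^*$, strong convexity bounds the new mean square distance by $4C\alpha_1r_j^2$. This is at most $r_{j+1}^2$ for small enough $\alpha_1$.

For the lower bound, take $\alpha_2=C_0$. If $\kappa\le\alpha_2$, empty intervals are sufficient and the bound is zero. Otherwise, cut the calls from left to right, ending interval $j$ as soon as it is $(\alpha_2,1,j)$-sufficient. Suppose $K$ intervals are completed, so $K\le K(\alpha_2,1)$. Add a fictitious call to the remaining calls to form interval $K$.

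Each of these intervals, without its last call, has $\Psi>C_0\mu r_j^2$. Lemma 5.2 provides the chains, and Proposition 5.3 finishes the proof. □

## Appendix A. Proof of Theorem 2.3(3)

Let $J\ge2$, $b=J^2$, $N=b^J$, $R=1$ and $L=128N^2/(Jb^2)$. A *$j$-interval* is a set of calls of the form $((i-1)b^j,ib^j]$. The *rank* of $k$ is the largest $j$ with $b^j\mid k$. Put $s_j=\sqrt{N/(Jb^j)}$, and give a call of rank $j$ the bounds
$$\sigma_k=2s_j,\qquad\delta_k=2s_j/b.$$

*The minimax error is at least a constant.* The gates are the $j$-intervals $B$ with $1\le j\le J$, and $z_B^2=|B|/(JN)$. For each $1$-interval, in order, take the vector with entry $s_j$ on the $j$-interval containing it, for each $j$. Assign this vector to the calls of that $1$-interval.

At a call $k$ of rank $j$, set $\pi=1$ for gates ending at or before $k$. Set $\pi=1/(4b)$ for the $(j+1)$-interval containing $k$, and $\pi=0$ for all other gates.

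Then $\langle c_i,z\rangle=1$, $|c_i|^2\le2s_1^2$ and $m=N/b$, so (C1) holds with $\mu=1/8$. Each $(j+1)$-interval contains $b-1$ calls of rank $j$, which gives (C2). The two sums in (C3) are at most $2s_{j+2}^2\le\delta_k^2$ and $4bs_{j+1}^2=\sigma_k^2$. Proposition 5.3 now gives $\mathcal R\ge c$.

*The quantity $\Psi$ is at most $C/\sqrt J$.* It suffices to consider $T$ with $P(T)\le J/8$. This means that $\sum_{k\in T}b^{\operatorname{rank}(k)}\le N/2$. For each $k\in T$, remove the $\operatorname{rank}(k)$-interval ending at $k$. The remaining set $S\subset T^c$ has at least $N/2$ elements.

Every $j$-interval meeting $S$ has its last call in $S$. For $j<J$, a run of calls of rank at most $j$ therefore has length at most $b^{j+1}$. Hence
$$\mathcal D(\delta_S)\le\sum_{j=0}^J\frac{2s_j}{b}\sqrt{\frac{2b^{j+1}}N}\le\frac6{\sqrt J}.$$
Also $L/(|S|+1)^2\le512/(Jb^2)$. So $\Psi\le C/\sqrt J$, while $J\ge\ln N/(2\ln\ln N)$. □

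## References

[ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199, 2023.

[ACPR18] H. Attouch, Z. Chbani, J. Peypouquet, and P. Redont. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.*, 168, 2018.

[CDO18] M. Cohen, J. Diakonikolas, and L. Orecchia. On acceleration with noise-corrupted gradients. *ICML*, 2018.

[dA08] A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optim.*, 19, 2008.

[DG16] P. Dvurechensky and A. Gasnikov. Stochastic intermediate gradient method for convex problems with stochastic inexact oracle. *J. Optim. Theory Appl.*, 171, 2016.

[DGN14] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.

[Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56, 2008.

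[GL26] S. Gupta and T. Li. When is a better LLM worth paying for? Stochastic optimization with switching mixed-fidelity oracles. arXiv:2610.21139, 2026.

[GN15] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31, 2015.

[HWCH24] Y. Hu, J. Wang, X. Chen, and N. He. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084, 2024.

[JZ13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[Lan12] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 133, 2012.

[LO19] M. Laborde and A. Oberman. A Lyapunov analysis for accelerated gradient methods: from deterministic to stochastic case. arXiv:1908.07861, 2019.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

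[NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[PJ26] A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

[SRB11] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.

[VG23] G. Van Dessel and F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.

[WBSS21] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[WS16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
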